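\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\gR}{\mathfrak R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\cont}{cont}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\newcounter{ssn}[section]
\newcommand{\ssun}[1]{\par\medskip\noindent\stepcounter{ssn}%
\textbf{\arabic{section}.\arabic{ssn}\ \ #1.}\ }
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Halfspaces as attainable sets of left invariant control systems
on semidirect products of $\R$ and nilpotent Lie groups}
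\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G=\R\ltimes N$, where $N$ is simply connected and nilpotent with Lie
algebra $\cN$, and let $C\not\subseteq\cN$ be a closed convex cone lying on
one side of $\cN$. We ask when the closed attainable set of $C$ is a whole
halfspace of $G$. For direct products we give a necessary and sufficient
condition that applies to every such cone. For general semidirect products we
give one sufficient and one necessary condition. In particular, the halfspace
is attained if $C$ has contact of degree greater than $k/(k-1)$ with a
complement of $[\cN,\cN]$ at a point of the $k$th term of the lower central
series, $k\ge2$, and this exponent is sharp. Gichev proved the sufficiency for
the last term of the series, under additional assumptions on the action
of~$\R$.
\end{abstract}

\section{Introduction}

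A closed convex cone $C$ in the Lie algebra $\cG$ of a Lie group $G$ defines a
left invariant control system. Its \emph{admissible curves} are the piecewise
smooth curves $\gamma$ with $\gamma^{-1}\gamma'\in C$. Its \emph{attainable
set} $\gR(C)$ is the smallest closed set containing all admissible curves
issuing from the identity $e$.

Suppose that $G$ is simply connected and nilpotent and that $C$ has interior
points. Hilgert, Hofmann and Lawson \cite{HHL} showed that $\gR(C)=G$ exactly
when $\Int C$ meets $[\cG,\cG]$, or equivalently when
\begin{equation}\label{hhl}
\cG=C+[\cG,\cG].
\end{equation}
If $C$ only touches the commutator algebra, then $\gR(C)$ lies in a halfspace,
and whether it fills this halfspace depends on the shape of $C$.

Gichev \cite{G00} studied this question for $G=\R\ltimes N$, where $N$ is
nilpotent of step $d>1$ and $C$ is a cone with interior points lying on one
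side of $\cN$. Write $\cN^k$ for the terms of the lower central series. His
main theorem says that $\gR(C)$ is the halfspace $G^+$ if there are a point
$p\in\partial C$, a complement $\cN_1$ of $\cN^2$ in $\cN$, and a vector
$v\in\Int C$ such that
\begin{equation}\label{gichev}
p\in\cN^d,\qquad [v,p]=0,\qquad [v,\cN_1]\subseteq\cN_1,\qquad
\cont(C,\cN_1,p)>\frac d{d-1}.
\end{equation}
Here $\cont$ is the degree of contact, which he had used earlier for invariant
cones \cite{G95}. We know of no later improvement of this theorem. Related
later work treats other questions, such as the attainable set of a particular
cone \cite{Po} and good and bad brackets of control affine systems
\cite{Ag,BM}.

We replace \eqref{gichev} by a bounded form of \eqref{hhl}. Take
$v\in C\setminus\cN$ and put $U=\{u\in\cN: v+u\in C\}$. For the direct product
$G=\R\times N$, we prove that $\gR(C)=G^+$ \emph{if and only if} for every
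$\ep>0$ some compact convex symmetric set $K\subseteq\cN$ containing the unit
ball satisfies
\begin{equation}\label{crit}
K\subseteq \ep U+[K,K],
\end{equation}
where $[K,K]$ is the convex hull of the brackets of elements of $K$. The same
criterion holds in a semidirect product if $C$ is invariant under
$\Ad\exp(\R v)$. For an arbitrary cone in a semidirect product, \eqref{crit}
together with a bound for $\ad v$ on $K$ is sufficient, and \eqref{crit} with
one more term on the right is necessary. A gap remains between these two
conditions, and an example shows that neither of them is a criterion in
general.

These results strengthen Gichev's theorem in every semidirect product. Both
conditions on $v$ in \eqref{gichev} can be dropped, and $C$ need not have
interior points. The point $p$ may lie in any term $\cN^k$, $k\ge2$, with the
exponent $k/(k-1)$. This exponent is sharp for every $G$ and every
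$p\in\cN^k\setminus\cN^{k+1}$. For instance, a Lorentzian cone tangent to
$\cN$ along $\R^+p$ has $\gR(C)=G^+$ if and only if $p\in\cN^3$. The new
sufficient condition also applies to some cones that have no contact of degree
greater than one in any direction transversal to $p$.

Several ingredients come from earlier work. Lifting to a free nilpotent
algebra is used in \cite{G00}, where the exponent $k/(k-1)$ appears, for
$k=d-1$ and $k=d$, in estimates for closed curves. Weighted brackets, and the
treatment of the drift as a small perturbation after rescaling, are standard
in local controllability; see Sussmann \cite{Su}. Convex sets spanned by
brackets describe Carnot--Carath\'eodory balls \cite{NSW} and approximate
subgroups of nilpotent groups \cite{BG}. Our necessary condition is obtained
by building such a set from the zonoid of a control.

\section{Preliminaries and statement of the results}

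\ssun{The group and the cone}
Throughout, $\cN$ is a real nilpotent Lie algebra of dimension $m\ge1$,
$\cN^1=\cN$ and $\cN^{k+1}=[\cN,\cN^k]$. Its simply connected group $N$ is
identified with $\cN$ by the exponential map. Let $G=\R\ltimes N$. We write
$\chi$ both for the projection $G\to\R$ and for its differential, and
$G^+\subseteq G$, $\cG^+\subseteq\cG$ for the sets where $\chi\ge0$. Put
$\R^+=[0,\infty)$. Fix a Euclidean norm $|\cdot|$ on $\cG$, and let $\cB$ be
the closed unit ball of $\cN$.

We always assume that \emph{$C\subseteq\cG^+$ is a closed convex cone not
contained in $\cN$}. Fix any $v\in C$ with $\chi(v)=1$, and put
\[
U=\{u\in\cN: v+u\in C\},\qquad D=\ad v|_{\cN},\qquad A_t=e^{tD}.
\]
The set $U$ is closed and convex and contains $0$. The sets
$\tau U=\{u\in\cN:\tau v+u\in C\}$ increase with $\tau>0$. Since $\gR(C)$ is a
closed subsemigroup of $G^+$ containing $\exp(\R^+v)$, it equals $G^+$ if and
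only if it contains $N$.

\ssun{Admissible curves}
Curves start at $e$ and are parametrized by $[0,1]$ unless stated otherwise.
Write $\gamma=n\exp(tv)$ with $n\in N$, and
$\gamma^{-1}\gamma'=\xi=\theta v+u$ with $u\in\cN$. Then
\begin{equation}\label{sys}
t'=\theta,\qquad n^{-1}n'=A_tu.
\end{equation}

We shall use the Chen--Strichartz formula \cite{St}. In any nilpotent Lie
algebra of step at most $m$, for piecewise continuous $w$, the solution of
$n^{-1}n'=w$, $n(0)=e$, is given in exponential coordinates by
\begin{equation}\label{CS}
n(s)=\int_0^s w+\sum_{j=2}^m\int_{[0,s]^j}\kappa_j\,
[w(s_1),[\dots,[w(s_{j-1}),w(s_j)]\dots]]\,ds_1\dots ds_j .
\end{equation}
The coefficient $\kappa_j$ depends only on the order of $s_1,\dots,s_j$, and
$|\kappa_j|\le1$. We denote the endpoint $n(1)$ by $\cE(w)$.

\ssun{Convex bodies}
Sums of subsets of $\cN$ are vector sums. For compact symmetric sets $K,K'$
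put
\[
[K,K']=\conv\{[x,y]:x\in K,\ y\in K'\}.
\]
This set is compact, convex and symmetric. A \emph{body} is a compact convex
set $K\subseteq\cN$ with $K=-K$ and $K\supseteq\cB$.

Recall Auerbach's lemma: the linear span of a compact convex symmetric set $K$
has a basis of elements of $K$ whose coordinate functionals are at most $1$ in
absolute value on $K$. We call it an Auerbach basis of $K$.

\ssun{Contact and weights}
Let $p\in C$ and let $\cL$ be a subspace. As in \cite{G00}, the notation
$\cont(C,\cL,p)>a$ means that $\dist(C,p+y)=o(|y|^a)$ as $y\to0$ in $\cL$. For
$p\notin\cL$, the degree of contact is said to be \emph{equal} to a positive
function $\eta$ if $\dist(C,p+y)/\eta(|y|)$ stays between two positive
constants for small nonzero $y\in\cL$.

To allow different degrees in different directions, let $x_1,\dots,x_l$
generate the Lie algebra $\cN$, and let $a_1,\dots,a_l>1$. Give $x_i$ the
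\emph{weight}
\[
\omega_i=1-1/a_i\in(0,1).
\]
The weight $\omega(q)$ of a Lie monomial $q$ in these generators is the sum of
the weights of its letters. Let $\cN_{\ge\beta}$ and $\cN_{>\beta}$ be the
spans of the monomials of weight $\ge\beta$ and $>\beta$, respectively. Then
$[\cN_{\ge\alpha},\cN_{\ge\beta}]\subseteq\cN_{\ge\alpha+\beta}$.

We call the weights \emph{compatible} if every $\cN_{\ge\beta}$ is
$D$-invariant. This is automatic if $D$ is inner, because these subspaces are
ideals. It is also automatic if the $a_i$ are all equal, because the subspaces
are then terms of the lower central series. If all $a_i=k/(k-1)$, then
$\cN_{\ge1}=\cN^k$ and $\cN_{>1}=\cN^{k+1}$.

\ssun{Statement of the main results}
The first theorem applies to all groups and cones described in
Subsection~2.1.

\begin{theorem}\label{main}
{\rm(a)} Suppose that for every $\ep>0$ there are a body $K$ and a number
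$L\ge1$ such that
\begin{equation}\label{suff}
K\subseteq\frac\ep L\,U+[K,K],\qquad DK\subseteq L\,(K+[K,K]).
\end{equation}
Then $\gR(C)=G^+$. Moreover, each $g\in G$ with $\chi(g)>0$ is a product of
exponentials of elements of $C$, with a number of factors depending only
on~$m$.

{\rm(b)} If $\gR(C)=G^+$, then for every $\ep>0$ there is a body $K$ such that
\begin{equation}\label{nec}
K\subseteq\ep U+\ep DK+[K,K].
\end{equation}
\end{theorem}

\begin{theorem}\label{criterion}
Assume one of the following:
\begin{itemize}
\item[\rm(i)] $D$ is an inner derivation of $\cN$, that is, $G$ is the direct
product of $N$ and $\R$;
\item[\rm(ii)] there is $M\ge1$ such that $A_tU\subseteq MU$ for $|t|\le1$.
\end{itemize}
Then $\gR(C)=G^+$ if and only if for every $\ep>0$ there is a body $K$ with
$K\subseteq\ep U+[K,K]$.
\end{theorem}

Condition (ii) holds with $M=1$ if $C$ is invariant under $\Ad\exp(\R v)$.

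\begin{theorem}\label{contact}
Let the generators $x_i$ and the numbers $a_i$ define compatible weights, and
let $p\in C\cap\cN$.

{\rm(a)} If $p\in\cN_{\ge1}$ and
\begin{equation}\label{upper}
\liminf_{\rho\to+0}\ \frac1\rho\,\max_{i,\pm}\,
\dist\bigl(C,\,p\pm\rho^{1/a_i}x_i\bigr)=0,
\end{equation}
then $\gR(C)=G^+$.

{\rm(b)} Suppose that $p\notin\cN_{>1}$, that $C\cap\cN=\R^+p$, and that
$p,x_1,\dots,x_l$ is a basis of $\cN$. If there is $c>0$ such that
\begin{equation}\label{lower}
\dist\Bigl(C,\,p+\sum y_ix_i\Bigr)\ge c\max_i|y_i|^{a_i}
\end{equation}
for all small $y\in\R^l$, then $\gR(C)\ne G^+$.
\end{theorem}

The next corollary, taken with $k=d$, contains the main theorem of \cite{G00}.

\begin{corollary}\label{sharp}
Let $k\ge2$ and let $\cN_1$ be any complement of $\cN^2$ in $\cN$. If
\[
p\in C\cap\cN^k,\qquad \cont(C,\cN_1,p)>\frac k{k-1},
\]
then $\gR(C)=G^+$. Conversely, for every $G$ and every
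$p\in\cN^k\setminus\cN^{k+1}$ there is a pointed cone $C\ni p$ with interior
points such that $\gR(C)\ne G^+$ and the degree of contact of $C$ with $\cN_1$
at $p$ is equal to $\eta(r)=r^{k/(k-1)}$.
\end{corollary}

For a cone that touches $\cN$ along a ray, with the same contact in all
directions, the answer is complete in every semidirect product.

\begin{corollary}\label{isotropic}
Let $C\cap\cN=\R^+p$, where $p\in\cN^k\setminus\cN^{k+1}$. Suppose that the
degree of contact of $C$ at $p$ with a complement $\cM$ of $\R p$ in $\cN$ is
equal to $\eta$. Then
\[
\gR(C)=G^+\quad\Longleftrightarrow\quad
k\ge2\ \text{ and }\ \liminf_{r\to+0}\frac{\eta(r)}{r^{k/(k-1)}}=0 .
\]
In particular, if $C$ is a Lorentzian cone tangent to $\cN$ along $\R^+p$,
then $\gR(C)=G^+$ if and only if $p\in\cN^3$.
\end{corollary}

The first assertion of Corollary~\ref{sharp} extends to nilpotent ideals of
any codimension.

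\begin{corollary}\label{general}
Let $\cN$ be a nilpotent ideal in the Lie algebra of a Lie group $H$, and let
$V$ be a closed convex cone with interior points in that Lie algebra. Let $k$
and $\cN_1$ be as in Corollary~\ref{sharp}. If $p\in V\cap\cN^k$ and
$\cont(V,\cN_1,p)>k/(k-1)$, then $\exp\cN\subseteq\gR(V)$.
\end{corollary}

\section{Quantitative controllability}

In this section we pass from bodies to curves and back. The constants in
Lemmas~\ref{free}--\ref{zonoid} depend only on $m$. This matters because the
bodies in Theorem~\ref{main} may be arbitrarily elongated. We first show that
constants in inclusions like \eqref{crit} can be removed by rescaling.

\begin{lemma}\label{absorb}
Let $K\subseteq\cN$ be compact, convex and symmetric, let $Q\subseteq\cN$ be
closed and convex, and let $M\ge1$. If
\[
K\subseteq Q+M[K,K]+\tfrac12K,
\]
then $K'=2MK$ satisfies $K'\subseteq4MQ+[K',K']$.
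\end{lemma}

\begin{proof}
The set $Q'=Q+M[K,K]$ is closed and convex. The support functions satisfy
$h_K\le h_{Q'}+\frac12h_K$, and $h_K$ is finite. Hence $K\subseteq2Q'$.
Multiply by $2M$ and use $[K',K']=4M^2[K,K]$.
\end{proof}

Let $\cF$ be the free nilpotent Lie algebra of step $m$ with generators
$X_1,\dots,X_m$, identified with its simply connected group. Give it the norm
whose unit ball is the convex hull of the Lie monomials in the $X_i$ and their
negatives. Then $\|X_i\|\le1$ and $\|[x,y]\|\le\|x\|\,\|y\|$.

\begin{lemma}\label{free}
There are $\delta>0$ and a positive integer $\nu$, depending only on $m$, with
the following property. Let $Y_i^\pm:[0,1]\to\cF$, $i=1,\dots,m$, be
continuous maps with $\|Y_i^\pm(s)\mp X_i\|\le\delta$ for all $s$. Then each
$z_0\in\cF$ with $\|z_0\|\le\delta$ equals $\cE(w)$ for a function $w$ which,
on each interval $I_j=(\frac{j-1}\nu,\frac j\nu)$, is a convex combination of
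the $Y_i^\pm$ with constant coefficients.
\end{lemma}

\begin{proof}
The subgroups $\exp(\R X_i)$ generate the group. Thus the images of the
countably many maps
\[
\Psi(\alpha)=\exp(\alpha_1X_{i_1})\cdots\exp(\alpha_\nu X_{i_\nu})
\]
cover it, and by Sard's theorem one of these maps is a submersion at some
point. Appending the inverse word, we obtain such a map $\Psi$ that is a
submersion at a point $\alpha^0$ with $\Psi(\alpha^0)=e$. The automorphism
$X_i\mapsto\rho X_i$ takes $\Psi(\alpha)$ to $\Psi(\rho\alpha)$, so we may
assume that all $|\alpha^0_j|<1/\nu$. Hence on some ball $\|z\|\le r$ there is
a continuous map $z\mapsto\alpha(z)$ with $\Psi(\alpha(z))=z$ and
$|\alpha_j(z)|\le1/\nu$. Put
\[
w_z(s)=\frac{1+\nu\alpha_j(z)}2\,Y_{i_j}^+(s)
+\frac{1-\nu\alpha_j(z)}2\,Y_{i_j}^-(s),\qquad s\in I_j .
\]

Let $w^0_z$ be the function obtained by replacing $Y_i^\pm$ with $\pm X_i$.
Then $\cE(w_z^0)=\Psi(\alpha(z))=z$, and pointwise $\|w_z^0\|\le1$ and
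$\|w_z-w_z^0\|\le\delta$. By \eqref{CS}, $\cE(w_z)$ is continuous in $z$, and
for $\delta\le1$
\[
\|\cE(w_z)-z\|\le\sum_{j=1}^m j2^{j-1}\delta\le m2^m\delta .
\]
Choose $\delta\le1$ with $(1+m2^m)\delta\le r$. Then
$z\mapsto z_0+z-\cE(w_z)$ maps the ball $\|z\|\le r$ into itself. Brouwer's
theorem gives a fixed point $z$, and for it $\cE(w_z)=z_0$.
\end{proof}

\begin{lemma}\label{steer}
There is $\ep_0\in(0,1]$, depending only on $m$, with the following property.
Let $0<\ep\le\ep_0$, let a body $K$ and a number $L\ge1$ satisfy \eqref{suff},
and put $\tau=\sqrt\ep/L$. Then for each $x\in\frac{\delta}{m\sqrt\ep}K$ the
point $x\exp(\tau v)$ is a product of $\nu$ exponentials of elements of $C$.
\end{lemma}

\begin{proof}
Put $\mu=\ep^{-1/2}\ge1$, so that $\tau=\mu\ep/L=1/(\mu L)$. Let
$b_1,\dots,b_m$ be an Auerbach basis of $K$. Define a homomorphism
$\pi:\cF\to\cN$ by $\pi X_i=\mu b_i$, and let $\Lambda$ be the image of the
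unit ball of $\cF$. Since $[\Lambda,\Lambda]\subseteq\Lambda$, we have
\begin{equation}\label{sizes}
K\subseteq\frac m\mu\,\Lambda,\qquad [K,K]\subseteq\frac{m^2}{\mu^2}\,\Lambda .
\end{equation}

By the first inclusion in \eqref{suff} and by \eqref{sizes},
$\pm\mu b_i\in\tau U+(m^2/\mu)\Lambda$. So there are $\tilde u_i^\pm\in\cF$
with
\[
\pi\tilde u_i^\pm\in\tau U,\qquad \|\tilde u_i^\pm\mp X_i\|\le m^2/\mu .
\]

The second inclusion in \eqref{suff} gives $D\pi X_i\in2m^2L\Lambda$. Choose
preimages $\tilde DX_i\in\cF$ of these vectors with norms at most $2m^2L$.
Since $\cF$ is free nilpotent, $\tilde D$ extends to a derivation of $\cF$.
The identity $\pi\tilde D=D\pi$ holds on the generators, hence everywhere. The
Leibniz rule, applied to monomials, gives $\|\tilde D\|\le2m^3L$. Therefore
$\|\tau\tilde D\|\le2m^3/\mu$.

Put $Y_i^\pm(s)=e^{s\tau\tilde D}\tilde u_i^\pm$. For $s\in[0,1]$,
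\[
\|Y_i^\pm(s)\mp X_i\|\le\frac{m^2}\mu
+\bigl(e^{2m^3/\mu}-1\bigr)\Bigl(1+\frac{m^2}\mu\Bigr),
\]
which is at most $\delta$ if $\ep_0$ is small enough. By \eqref{sizes},
$x=\pi z_0$ for some $z_0$ with $\|z_0\|\le\delta$. Let $w$ be given by
Lemma~\ref{free}. Then $\cE(\pi w)=x$, and on $I_j$ we have
$\pi w(s)=A_{s\tau}u_j$ with a constant $u_j\in\tau U$. By \eqref{sys}, the
control equal to $\tau v+u_j\in C$ on $I_j$ leads from $e$ to
$x\exp(\tau v)$.
\end{proof}

In the next lemma $\|D\|$ is the Euclidean operator norm.

\begin{lemma}\label{zonoid}
There is $M\ge1$, depending only on $m$, with the following property. Let
$\gamma=n\exp(tv)$ be admissible, and let $\tau>0$ satisfy $t(1)\le\tau$ and
$\tau\|D\|\le1$. Then there is a compact convex symmetric set $K\subseteq\cN$
such that $n(s)\in MK$ for all $s$ and
\begin{equation}\label{loop}
K\subseteq2\tau U+M\tau DK+M[K,K]-n(1).
\end{equation}
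\end{lemma}

\begin{proof}
The constants $c_0,c_1,c_2$ below depend only on $m$. Let $\xi=\theta v+u$ be
the control of $\gamma$. Put
\[
\bar u=\int_0^1u,\qquad
Z=\Bigl\{\int_0^1\psi u:\ \psi\text{ measurable},\ |\psi|\le1\Bigr\}.
\]
The zonoid $Z$ is compact, convex and symmetric, and its support function is
$\lambda\mapsto\int|\lambda(u)|$. If $0\le\varphi\le1$, then
$\int\varphi\xi\in C$ and $\int\varphi\theta\le\tau$, so
$\int\varphi u\in\tau U$. Taking $\varphi=(1+\psi)/2$, we get
\begin{equation}\label{Z}
Z\subseteq2\tau U-\bar u .
\end{equation}
The formula for the support function shows that $u(s)$ lies in the span of $Z$
for almost all $s$. It also shows that, in an Auerbach basis $(b_i)$ of $Z$,
\begin{equation}\label{coord}
u(s)=\sum_iu_i(s)\,b_i,\qquad b_i\in Z,\qquad \int_0^1|u_i|\le1 .
\end{equation}

Put $T=\tau D$ and $E=Z+TZ+\dots+T^{m-1}Z$. Then
\begin{equation}\label{E}
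Z\subseteq E\subseteq Z+TE .
\end{equation}
As $\|T\|\le1$, the coefficients of the characteristic polynomial of $T$ are
at most $2^m$ in absolute value. The Cayley--Hamilton theorem gives
$TE\subseteq c_0E$ with $c_0=1+2^m$. Summing the exponential series, we obtain
\begin{equation}\label{AE}
A_tE\subseteq c_1E,\qquad (A_t-1)E\subseteq c_1TE\qquad(0\le t\le\tau),
\end{equation}
where $c_1=e^{c_0}$.

Now define
\[
E_1=E,\qquad E_{j+1}=[E,E_j],\qquad K=E_1+\dots+E_m .
\]
Note that $E_j\subseteq[K,K]$ for $2\le j\le m$. Substitute
$w=A_tu=\sum u_iA_tb_i$ in \eqref{CS}. By \eqref{coord} and \eqref{AE}, the
term of degree $j$ lies in $(mc_1)^jE_j$, and $\int_0^1w-\bar u\in mc_1TE$.
Hence $n(s)\in c_2K$ for all $s$, and
\begin{equation}\label{ubar}
-\bar u\in-n(1)+c_2TK+c_2[K,K].
\end{equation}
Finally, \eqref{E} gives $K\subseteq Z+TK+m[K,K]$. Together with \eqref{Z} and
\eqref{ubar}, this proves \eqref{loop} with $M=c_2+m$.
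\end{proof}

\section{Attainable sets}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) Write $g=x\exp(tv)$ with $x\in N$ and $t>0$. Choose $\ep\le\ep_0$ so small
that $\sqrt\ep\le t$ and $|x|\le\delta/(m\sqrt\ep)$, and take $K,L$ as in
\eqref{suff}. Since $K\supseteq\cB$, Lemma~\ref{steer} represents
$x\exp(\tau v)$, for some $\tau\le t$, as a product of $\nu$ exponentials of
elements of $C$. One more factor $\exp((t-\tau)v)$ gives $g$. Taking the
closure, we get $\gR(C)=G^+$.

(b) Let $M$ be the constant of Lemma~\ref{zonoid}. Choose $\tau>0$ with
$\tau\|D\|\le1$ and $8M\tau\le\ep$. Take points $g_1,\dots,g_r\in N$ whose
convex hull in $\cN$ contains $2\cB$, and put $g_0=g_{r+1}=e$. Each
$g_{i-1}^{-1}g_i$ is a limit of endpoints of admissible curves. Concatenating
such curves, we obtain an admissible curve that passes arbitrarily close to
$g_1,\dots,g_r$ and ends arbitrarily close to $e$. We may thus assume that
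\[
t(1)\le\tau,\qquad |n(1)|\le\frac1{2M},\qquad \cB\subseteq\conv n([0,1]).
\]
The set $K$ of Lemma~\ref{zonoid} then satisfies $\cB\subseteq MK$, so
$-n(1)\in\frac12K$. Apply Lemma~\ref{absorb} to \eqref{loop}, with
$Q=2\tau U+M\tau DK$. The set $K'=2MK$ is a body, and
\[
K'\subseteq8M\tau U+2M\tau DK'+[K',K']\subseteq\ep U+\ep DK'+[K',K'].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{criterion}]
(i) Let $D=\ad x$ with $x\in\cN$. Every body satisfies $DK\subseteq|x|\,[K,K]$.
So if \eqref{crit} can be satisfied for every $\ep$, then so can \eqref{suff},
with $L=1+|x|$, and $\gR(C)=G^+$.

Conversely, let $\gR(C)=G^+$ and $\ep\le1$. Theorem~\ref{main}(b) gives a body
with $K\subseteq\ep U+(1+|x|)[K,K]$. By Lemma~\ref{absorb}, the body
$2(1+|x|)K$ satisfies \eqref{crit} with $4(1+|x|)\ep$ in place of $\ep$.

(ii) Regard $C$ also as a cone in the Lie algebra $\R v\oplus\cN$ of the direct
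product $G_0=\R\times N$. This does not change $U$. By the assumption,
\[
\theta v+u\in C,\quad|t|\le1\quad\Longrightarrow\quad M\theta v+A_tu\in C .
\]
This is immediate for $\theta>0$, and follows for $\theta=0$ because $C$ is
closed. A curve with coordinates $(t,n)$ is admissible in $G$ when
$t'v+A_{-t}(n^{-1}n')\in C$, and in $G_0$ when $t'v+n^{-1}n'\in C$. Therefore,
if $(t,n)$ is admissible in one of the two groups and $Mt(1)\le1$, then
$(Mt,n)$ is admissible in the other. The two attainable sets thus have the same
intersection with $N$, and (i) applies.
\end{proof}

\noindent\emph{Remark.}
In Theorem~\ref{criterion} it is enough to consider convex hulls of $m$ pairs
of opposite points. Indeed, let $K$ satisfy \eqref{crit}, let $(b_i)$ be an
Auerbach basis of $K$, and put $P=\conv\{\pm mb_i\}$. Then
$K\subseteq P\subseteq mK\subseteq m\ep U+m[P,P]$, and Lemma~\ref{absorb}
applies. Consequently, if $\cN$ has rational structure constants and $U$ is
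semialgebraic and defined over $\mathbb Q$, the criterion is a first order
sentence about real numbers. In the cases covered by Theorem~\ref{criterion},
Tarski's algorithm then decides whether $\gR(C)=G^+$.

\begin{proof}[Proof of Theorem~\ref{contact}]
(a) For $R\ge1$ put
\[
K_R=\conv\{\pm R^{\omega(q)}q\},
\]
where $q$ runs over the Lie monomials in $x_1,\dots,x_l$. Only finitely many
of them are nonzero. They span $\cN$ and have positive weights, so $K_R$ is a
body for large $R$. By compatibility, $Dq$ is a linear combination of monomials
of weight at least $\omega(q)$. Hence $DK_R\subseteq LK_R$ for some $L\ge1$
independent of $R$.

If $q=[q',q'']$, then
\[
R^{\omega(q)}q=[R^{\omega(q')}q',R^{\omega(q'')}q'']\in[K_R,K_R].
\]
The vector $p$ is a linear combination of monomials of weight at least $1$.
All of these are brackets, because $\omega_i<1$. Thus $Rp\in M[K_R,K_R]$ for
some $M\ge1$ independent of $R$.

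Fix $\ep>0$. By \eqref{upper}, the distances from $C$ to the points
\[
Rp\pm R^{\omega_i}x_i=R\,(p\pm R^{-1/a_i}x_i)
\]
all tend to zero along a sequence $R\to\infty$. These points lie in $\cN$, so
the nearest points $\theta v+u$ of $C$ have $\theta\to0$. For a large $R$ in
this sequence we therefore have
$Rp\pm R^{\omega_i}x_i\in\ep U+\frac12\cB$. Hence the convex set
\[
\ep U+M[K_R,K_R]+\tfrac12K_R
\]
contains all the points $\pm R^{\omega(q)}q$, and so contains $K_R$. By
Lemma~\ref{absorb}, the body $K=2MK_R$ satisfies $K\subseteq4M\ep U+[K,K]$. It
also satisfies $DK\subseteq LK$. Since $M$ and $L$ do not depend on $\ep$,
Theorem~\ref{main}(a) applies.

(b) Let $\beta$ be the largest number with $p\in\cN_{\ge\beta}$. Then
$0<\beta\le1$, and there is a linear functional $\lambda$ on $\cN$ that
vanishes on $\cN_{>\beta}$ and has $\lambda(p)=1$. Write elements of $C$ as
\[
\xi=\theta v+u,\qquad u=y_0p+\sum_{i=1}^ly_ix_i .
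\]
The positive constants $c_1,c_2,\dots$ below do not depend on $\xi$ or on the
curve.

On the compact set $\Sigma=\{\xi\in C:|\xi|=1\}$ the function $\theta\ge0$
vanishes only at $p/|p|$, where $\lambda(u)>0$. So $\lambda(u)+c_1\theta$ is
positive on $\Sigma$ for large $c_1$. By compactness and homogeneity, there is
$\tau_0\in(0,1]$ such that
\begin{equation}\label{linear}
\lambda(A_tu)\ge c_2|\xi|-c_1\theta\qquad(\xi\in C,\ 0\le t\le\tau_0).
\end{equation}
We also have
\begin{equation}\label{width}
|y_i|\le c_3\,\theta^{1-\omega_i}|\xi|^{\omega_i}
\qquad(\xi\in C,\ 1\le i\le l).
\end{equation}
It suffices to check this on $\Sigma$. Near $p/|p|$ the coordinate $y_0$ is
close to $1/|p|$, and since $\xi/y_0\in C$, \eqref{lower} gives
$c\,|y_i/y_0|^{a_i}\le|v|\,\theta/y_0$. On the rest of $\Sigma$ the function
$\theta$ is bounded away from zero.

Consider an admissible curve with $\tau=t(1)\le\tau_0$, and put
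$S=\int_0^1|\xi|$. Then $\tau\le c_4S$. By \eqref{width} and H\"older's
inequality,
\[
\int_0^1|y_i|\le c_3\,\tau^{1-\omega_i}S^{\omega_i}\qquad(1\le i\le l).
\]
Substitute $w=y_0A_tp+\sum y_iA_tx_i$ in \eqref{CS}, expand the brackets and
apply $\lambda$. By compatibility, $A_tp\in\cN_{\ge\beta}$ and
$A_tx_i\in\cN_{\ge\omega_i}$. Hence $\lambda$ annihilates every bracket of
length $j\ge2$ containing a factor $A_tp$. It also annihilates a bracket of
factors $A_tx_i$ if the sum $\omega$ of their weights exceeds $\beta$. Each
remaining term of length $j\ge2$ has $\omega\le1$, and its absolute value is
at most
\[
c_5\,\tau^{j-\omega}S^{\omega}
=c_5\,\tau^{j-1}\,\tau^{1-\omega}S^\omega\le c_6\,\tau S .
\]
Using \eqref{linear} for the term of degree one, we obtain
\[
\lambda(n(1))\ge(c_2-c_7\tau)S-c_1\tau\ge-c_1\tau
\]
whenever $\tau$ is small enough. Thus $\lambda\ge0$ on $\gR(C)\cap N$, and
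$\exp(-p)\notin\gR(C)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{sharp}]
Put $a=k/(k-1)$. A basis of $\cN_1$ generates $\cN$. The first assertion is
Theorem~\ref{contact}(a) for such a basis, with all $a_i=a$.

For the second, choose any $v$ with $\chi(v)=1$ and a complement
$\cM\supseteq\cN_1$ of $\R p$ in $\cN$. Put
\[
C=\{\theta v+y_0p+y:\ \theta,y_0\ge0,\ y\in\cM,\
|y|\le\theta^{1/a}y_0^{1/k}\}.
\]
Since $1/a+1/k=1$, this is a closed convex cone. It is pointed, has interior
points, and meets $\cN$ in $\R^+p$. We have $|y|^av+p+y\in C$, so
$\dist(C,p+y)=O(|y|^a)$. On the other hand, if a point of $C$ is within
$\rho\le1$ of $p+y$, its defining inequality gives
$|y|=O(\rho+\rho^{1/a})=O(\rho^{1/a})$. The degree of contact with $\cM$, and
hence with $\cN_1$, is therefore equal to $r^a$. Theorem~\ref{contact}(b),
applied to a basis of $\cM$ with all $a_i=a$, gives $\gR(C)\ne G^+$.
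\end{proof}

\begin{proof}[Proof of Corollary~\ref{isotropic}]
If $k\ge2$, then $\cM+\cN^2=\cN$, so an orthonormal basis of $\cM$ generates
$\cN$. Take all $a_i=k/(k-1)$. Part (a) of Theorem~\ref{contact} applies if the
lower limit is zero, and part (b) applies otherwise.

If $k=1$, choose $\lambda$ vanishing on $\cN^2$ with $\lambda(p)=1$. The proof
of \eqref{linear} used only $\lambda(p)=1$ and $C\cap\cN=\R^+p$. Since $\lambda$
annihilates all brackets in \eqref{CS}, we get $\lambda(n(1))\ge-c_1t(1)$ for
small $t(1)$. Again $\exp(-p)\notin\gR(C)$.

For a Lorentzian cone tangent to $\cN$, the quadratic form is definite on
$\cM$, so $\eta(r)=r^2$. The condition then reads $k\ge3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{general}]
Let $V$ contain the closed ball of radius $r>0$ about $v_0$. Form
$\cG=\R v\ltimes\cN$ with $D=\ad v_0|_{\cN}$. The map
$\phi(\theta v+x)=\theta v_0+x$ is a homomorphism of Lie algebras. Put
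$C=\phi^{-1}(V)\cap\cG^+$.

If $x\in\cN$ is at distance $\rho$ from $V$, then $x+(\rho/r)v_0\in V$, so
$\dist(C,x)\le\rho|v|/r$. Corollary~\ref{sharp} now gives $N\subseteq\gR(C)$.
The homomorphism $G\to H$ with differential $\phi$ maps $\gR(C)$ into $\gR(V)$
and $N$ onto $\exp\cN$.
\end{proof}

\section{Examples}

\ssun{A halfspace without contact}
Let $\cN$ be the Engel algebra, with basis $X,Y,Z,W$ and nonzero brackets
$[X,Y]=Z$, $[X,Z]=W$. Let $D$ be any derivation. Let $C$ consist of the vectors
$\theta v+xX+yY+zZ+wW$ with
\[
\theta,z,w\ge0,\qquad z\le\theta^{1/4}w^{3/4},\qquad
\max(|x|,|y|)\le\theta^{1/4}z^{3/4}.
\]
This closed convex cone meets $\cN$ in $\R^+W$. It is contained in the closed
convex cone given by $\theta,z\ge0$ and $\max(|x|,|y|)\le\theta+z$, whose
largest linear subspace is $\R W$. Hence $\cont(C,\cL,W)>1$ fails for every
subspace $\cL\not\subseteq\R W$.

Nevertheless $\gR(C)=G^+$. Put $K_R=\conv\{\pm RX,\pm RY,\pm R^2Z,\pm R^3W\}$.
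For $R\ge1/\ep\ge1$, the vectors $R^3W+R^2Z\pm RX$ and $R^3W+R^2Z\pm RY$ lie
in $\ep U$. Also $R^2Z$ and $R^3W$ lie in $[K_R,K_R]$. Therefore
\[
K_R\subseteq\ep U+2[K_R,K_R].
\]
Since $D$ preserves the lower central series, $DK_R\subseteq LK_R$ with $L$
independent of $R\ge1$. Lemma~\ref{absorb} and Theorem~\ref{main}(a) give the
claim.

\ssun{The role of the derivation}
For $\sigma\in\R$, consider on $\R^4$ the complete vector fields
\[
v=\partial_t+\sigma\bigl(y\,\partial_x+\tfrac12y^2\partial_z\bigr),\qquad
X=\partial_x+y\,\partial_z,\qquad Y=\partial_y,\qquad Z=\partial_z .
\]
We have $[Y,X]=Z$ and $[Y,v]=\sigma X$, and the other brackets vanish. These
fields form a left invariant frame for a group structure $G=\R\ltimes N$ on
$\R^4$, with identity $0$, $\chi=t$, and $N$ the Heisenberg group. Let
\[
C=\{\theta v+u_1X+u_2Y+u_3Z:\ \theta,u_3\ge0,\ u_1^2\le\theta u_3\}.
\]
We claim that $\gR(C)=G^+$ if and only if $\sigma<\frac12$.

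Along an admissible curve, $z'=u_3+yu_1+\frac\sigma2\theta y^2$. For
$\sigma\ge\frac12$ this is nonnegative, so $\gR(C)\ne G^+$.

Let $\sigma<\frac12$, and let $(\tau,x_1,y_1,z_1)$ be a point with $\tau>0$.
Choose a smooth function $y$ on $[0,\tau]$ with $y(0)=0$, $y(\tau)=y_1$ and
$\int y=0$. On $[0,\tau]$ use the control
\[
\theta=1,\qquad u_1=\frac{x_1}\tau-\frac y2,\qquad u_2=y',\qquad u_3=u_1^2+h,
\]
with a constant $h\ge0$. Then $x(\tau)=x_1$ and
\[
z(\tau)=\frac{x_1^2}\tau-\frac{1-2\sigma}4\int_0^\tau y^2+h\tau .
\]
Taking $\int y^2$ large and then adjusting $h$, we get $z(\tau)=z_1$. This
proves the claim.

Here $\cN$ and $U$ do not depend on $\sigma$. Theorem~\ref{criterion}, applied
with $\sigma=0$, shows that \eqref{crit} can be satisfied for every $\ep$. The
case $\sigma=1$ then shows that the second inclusion in \eqref{suff} cannot be
omitted, and that \eqref{nec} is not sufficient in general. Condition
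\eqref{suff} is unchanged when $D$ is replaced by $-D$. It therefore fails, for
small $\ep$, when $\sigma=-1$, and so it is not necessary in general.

Finally, take $\sigma=1$, $p=Z$, $x_1=X$, $x_2=Y$, $a_1=\frac32$ and $a_2=3$.
Then $p\in\cN_{\ge1}$ and \eqref{upper} holds, but $\gR(C)\ne G^+$. Thus the
compatibility assumption cannot be removed from Theorem~\ref{contact}(a).

\begin{thebibliography}{99}

\bibitem{HHL} J.~Hilgert, K.~H.~Hofmann, J.~D.~Lawson, Controllability of
systems on a nilpotent Lie group, \emph{Beitr\"age Algebra Geom.} \textbf{20}
(1985), 185--190.

\bibitem{G00} V.~M.~Gichev, Attainable sets for left invariant control systems
and Carnot--Caratheodory metrics on nilpotent Lie groups,
arXiv:math/0003203.

\bibitem{G95} V.~M.~Gichev, Invariant orders in simply connected Lie groups,
\emph{J. Lie Theory} \textbf{5} (1995), 41--79.

\bibitem{Po} A.~V.~Podobryaev, Attainable set for rank 3 step 2 free Carnot
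group with positive controls, arXiv:2203.02267.

\bibitem{Ag} A.~A.~Agrachev, ``Good Lie brackets'' for control affine systems,
arXiv:2305.12879.

\bibitem{BM} K.~Beauchard, F.~Marbach, Factor-parity Hall sets and
controllability: a classification of good and bad brackets, arXiv:2609.04056.

\bibitem{Su} H.~J.~Sussmann, A general theorem on local controllability,
\emph{SIAM J. Control Optim.} \textbf{25} (1987), 158--194.

\bibitem{NSW} A.~Nagel, E.~M.~Stein, S.~Wainger, Balls and metrics defined by
vector fields I: Basic properties, \emph{Acta Math.} \textbf{155} (1985),
103--147.

\bibitem{BG} E.~Breuillard, B.~Green, Approximate groups, I: the torsion-free
nilpotent case, arXiv:0906.3598.

\bibitem{St} R.~S.~Strichartz, The Campbell--Baker--Hausdorff--Dynkin formula
and solutions of differential equations, \emph{J. Funct. Anal.} \textbf{72}
(1987), 320--345.

\end{thebibliography}
\end{document}
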